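# Meeting the Load Bound under Age of Information Constraints: A Vanishing Slack with Optimal Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number $K^\star$ of channels that keeps the age of information (AoI) of each source $n$ at most $d_n$. The load $\rho=\sum_n1/d_n$ gives $K^\star\ge\lceil\rho\rceil$, and equality is known for harmonic constraints. We replace the harmonic assumption by a condition on the distribution of the load. If the sources with $d_n\ge D\ge2$ carry half of the load and $\rho\ge16\ln 2D$, then $K^\star\le\lceil\rho+\varepsilon\rceil$ with $\varepsilon=O(D^{-2/3}\ln^{5/3}2D)$. In particular, $K^\star=\lceil\rho\rceil$ whenever $\lceil\rho\rceil-\rho\ge\varepsilon$. The other constraints are arbitrary, and $\varepsilon$ does not depend on the number of sources or channels. The exponent $2/3$ is optimal: for large $D$, a slack of $c(D\ln D)^{-2/3}$ can be insufficient, where $c>0$ is an absolute constant. For at least $M\ln^3M$ independent constraints uniform on $\{2,\dots,M\}$, we deduce that $K^\star=\lceil\rho\rceil$ with probability tending to one as $M\to\infty$.

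## I. Introduction

A controller that relies on remote sensors needs recent data from all of them. Age of information (AoI) [2] measures how old its data are. When each source has a hard limit on its age, a basic design question is how many channels to provide. Source $n$ needs a fraction $1/d_n$ of a channel, so at least $\lceil\rho\rceil$ channels are necessary. This paper asks when that number is sufficient.

The closest work is that of Wang, Sun, Sun, Zhou and Niu [1]. They prove $K^\star=\lceil\rho\rceil$ for harmonic constraints, and for a union of two harmonic vectors whose total load is an integer. For general constraints they give a grouping heuristic that comes close to $\lceil\rho\rceil$ in simulations. Earlier, Li et al. [3] scheduled every load up to $\ln2$ on one channel, and Liu et al. [4] attained $\lceil\rho\rceil$ for consecutively divisible constraints.

The same problem is known as windows scheduling. The best published bound for general instances that we know of is $K^\star\le\rho+O(\ln(\rho+2))$, due to Bar-Noy and Ladner [5]. The one-channel case is pinwheel scheduling, which is PSPACE-complete [6]. There Kawamura [7] proved that load $5/6$ suffices. Fetik [8] proved that load $1-O(\ln^3m/m)$ suffices when *all* constraints are at least $m$. Dividing each slot into $K$ parts turns this into a sufficient slack $K-\rho$ of order $\ln^3(Kd_{\min})/d_{\min}$ on $K$ channels. That bound is stronger than ours when all constraints are large and $K$ is moderate, but it does not tend to zero if even one constraint is small.

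Our contributions are as follows.

- **Exact optimality.** Every union of two harmonic vectors has $K^\star=\lceil\rho\rceil$, whatever its load (Theorem 1). This contains both harmonic theorems of [1].
- **A vanishing slack without divisibility.** Suppose the sources with $d_n\ge D$ have load at least $2\sqrt{h\ln2D}+2\ln2D$, where $h$ is the load of the others. Then $K^\star\le\lceil\rho+O(D^{-2/3}\ln^{5/3}2D)\rceil$ (Theorem 2, our main result).
- **A bound for every instance.** Let $H$ be the load left after each set of $u$ sources with constraint $u$ has been given its own channel. A slack of $O((H+2)^{-2/3}\ln^{5/3}(H+2))$ always suffices (Corollary 1). Thus the additive term of [5], which grows with the load, is replaced by a bounded term that tends to zero as $H$ grows.
- **Tightness.** The exponent $2/3$ in Theorem 2 cannot be improved (Theorem 3). For $N\ge M\ln^3M$ independent constraints uniform on $\{2,\dots,M\}$, the load bound is exact with probability $1-O(M^{-2/3}\ln^{5/3}M)$ (Corollary 2).

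Several tools come from earlier work. Harmonic grouping is from [1], and rounding constraints to multiples of a chosen base goes back to Chan and Chin [9]. Complementary evenly spaced sequences underlie the two-value theorem of Holte et al. [10]. Independent random phases were used by Kempe, Schulman and Tamuz [11]. Our lower bound uses Maurey's sampling method [12]. Fetik [8] also uses this method, and Fourier analysis of window counts, for a different lower bound.

Sections II and III give the model and notation. Section IV treats harmonic groups, and Section V proves the main theorem. Section VI covers tightness and random constraints, and Section VII concludes.

## II. System Model

We use the model of [1]. There are $N$ sources and $K$ reliable channels, and slot $t=1,2,\dots$ is the time interval $(t-1,t]$. A *resource block* is one channel in one slot. It carries at most one update, from any source. The age of source $n$ starts at $A_n(1)=1$ and evolves as

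$$A_n(t+1)=\begin{cases}1,&\text{if } n \text{ transmits in slot } t,\\ A_n(t)+1,&\text{otherwise.}\end{cases}$$

The constraint $d_n$ is a positive integer. We have $A_n(t)\le d_n$ for all $t$ exactly when $n$ transmits in every $d_n$ consecutive slots. Giving a source several blocks in one slot does no harm, since the extra blocks can stay idle.

## III. Problem Formulation and Analysis

Let $K^\star$ be the least $K$ for which some scheduler meets all constraints. Write $\rho(S)=\sum_{n\in S}1/d_n$ for the load of a set $S$ of sources, and $\rho$ for the total load.

**Lemma 1** ([1, Lemmas 1 and 2]). *We have $K^\star\ge\lceil\rho\rceil$. If $K$ channels suffice, then they suffice for a cyclic scheduler.*

We may therefore construct schedulers without checking that they are cyclic.

Let $o_u$ be the number of sources with constraint $u$, and let $\{y\}$ denote the fractional part of $y$. Any $u$ sources with constraint $u$ fill one channel exactly. Removing as many such sets as possible leaves the *residual load* $H=\sum_u\{o_u/u\}$.

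Given an integer $D\ge2$, call a source *urgent* if $d_n<D$ and *tolerant* otherwise. The tolerant load and the residual urgent load are

$$\tau_D=\sum_{n:\,d_n\ge D}\frac1{d_n},\qquad h_D=\sum_{u<D}\Big\{\frac{o_u}{u}\Big\}\le\min(\rho-\tau_D,\;D-1).$$

A small slack cannot suffice without some hypothesis. The vector $(2,3,x)$ needs two channels for every $x$, although its load tends to $5/6$ (see [7]).

All implied constants below are absolute.

## IV. Schedulers for Harmonic Groups

Following [1], a vector with smallest entry $u_1$ is *harmonic* if each value $u$ in it is a multiple of $u_1$ and occurs a multiple of $u/u_1$ times. We use a more flexible notion.

**Definition 1.** A set $G$ of sources is a *group of rate* $\alpha>0$ if its members can be given pairwise disjoint residue classes of integers, where the class of $n$ has modulus at most $\alpha d_n$. Its *excess* is $\alpha-\rho(G)$.

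The excess is nonnegative, and a group remains a group if its rate is raised.

For a phase $\phi\in[0,1)$, the *stream* of the group consists of the points $(k-\phi)/\alpha$, $k\in\mathbb Z$. Point $k$ is labelled $n$ if $k$ belongs to the class of $n$, and some points may be unlabelled. Every interval $(s,s+d_n]$ contains a point labelled $n$. The number of points in $(s,t]$ is $\lfloor\alpha t+\phi\rfloor-\lfloor\alpha s+\phi\rfloor$.

For $x>0$, an *$x$-bundle* is a set of $b\ge1$ sources whose constraints are all at least $b/x$.

**Lemma 2.** *A disjoint union of $q$ $x$-bundles is a group of rate $qx$.*

*Proof.* Let bundle $i\in\{0,\dots,q-1\}$ have $b_i$ members. Give its member $j\in\{0,\dots,b_i-1\}$ the class $i+qj \bmod qb_i$. These classes are disjoint, and $qb_i\le qx\,d_n$ for each member $n$. ∎

A harmonic vector splits into $(1/u_1)$-bundles, each of load exactly $1/u_1$. It is therefore a group with zero excess.

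**Theorem 1.** *If the sources split into two groups of rates $\alpha_1$ and $\alpha_2$, then $K^\star\le\lceil\alpha_1+\alpha_2\rceil$. In particular, $K^\star=\lceil\rho\rceil$ for every union of at most two harmonic vectors.*

*Proof.* Put $K=\lceil\alpha_1+\alpha_2\rceil$ and raise $\alpha_2$ to $K-\alpha_1$. Choose $\phi\in(0,1)$ such that $\alpha_1t+\phi\notin\mathbb Z$ for all integers $t$. Use the phases $\phi$ and $1-\phi$. For integers $t$,

$$\lfloor\alpha_1t+\phi\rfloor+\lfloor(K-\alpha_1)t+1-\phi\rfloor=Kt .$$

Hence each slot contains exactly $K$ points. Serve every labelled point in the slot containing it. A single group is handled in the same way, after raising its rate to an integer. ∎

The vector $(2,3,7)$ shows that the statement fails for three groups. However, arbitrary constraints can be divided into few groups with small total excess.

**Lemma 3.** *Let $m,B\ge1$ be integers. Suppose all constraints lie in $[m,2m)$ and each value $u$ occurs fewer than $u$ times. Then the sources split into at most $4B\ln2m$ groups with total excess at most $16\ln(2m)/B$.*

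*Proof.* We remove groups one at a time. Suppose that $N'\ge8m$ sources remain, of which $o'_u$ have constraint $u$. Put $a=\lfloor N'/(8m)\rfloor\ge N'/(16m)$ and draw $x$ uniformly from $[a/m,2a/m)$. Then $b_u=\lfloor xu\rfloor$ satisfies $a\le b_u<4a$.

Call $u$ *good* if $\{xu\}<1/B$. The number $xu$ is uniform on an interval of length at least one, so $u$ is good with probability at least $1/(2B)$. For each good $u$, form as many $x$-bundles of $b_u$ sources with constraint $u$ as possible. The expected number of sources used is at least

$$\frac1{2B}\sum_u\max(o'_u-4a,0)\ge\frac{N'-4am}{2B}\ge\frac{N'}{4B}.$$

Fix an $x$ that uses at least this many, and remove the bundles as one group by Lemma 2. Each bundle contributes excess $x-b_u/u<1/(Bm)$. The excess per removed source is therefore at most $1/(Bma)\le16/(BN')$.

Let $N_0>\dots>N_J$ be the successive numbers of remaining sources, stopping when $N_J<8m$. If $J\ge1$, then

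$$8m\le N_{J-1}\le N_0e^{-(J-1)/(4B)}\quad\text{and}\quad N_0<2m^2 .$$

Thus $J\le1+4B\ln(m/4)\le4B\ln m$. The total excess of these groups is at most

$$\frac{16}B\sum_{j<J}\frac{N_j-N_{j+1}}{N_j}\le\frac{16}B\Big(\ln\frac{N_0}{N_{J-1}}+1\Big)\le\frac{16\ln m}B .$$

The final bounds on $J$ and on the excess also hold when $J=0$.

For the last $N_J$ sources, divide $(1/(2m),1/m]$ into $B$ equal intervals. The sources whose reciprocal constraints lie in one interval are single-source $x$-bundles, where $x$ is its right endpoint. This adds at most $B$ groups and excess at most $8m/(2mB)=4/B$. ∎

Many streams cannot in general be made complementary. Random phases still make their errors largely cancel. For a superposition of streams, let $\Pi(s,t)$ be the number of points in $(s,t]$, counted with multiplicity.

**Lemma 4.** *Let $T\ge1$ be an integer. Suppose $g$ groups have rates that are multiples of $1/T$ and sum to $\beta$. There are phases such that*

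$$|\Pi(s,t)-\beta(t-s)|\le2+\sqrt{2g\ln(8T\lceil\beta\rceil)}\qquad(s<t\text{ real}),$$

$$\Pi(t-1,t)\le\beta+\sqrt{2\beta\ln4T}+\tfrac23\ln4T\qquad(t\in\mathbb Z).$$

*Proof.* Choose the phases independently and uniformly, and put $F(t)=\sum_i\lfloor\alpha_it+\phi_i\rfloor$. Then $F$ is nondecreasing, $\mathbb EF(t)=\beta t$, and $F(t)-\beta t$ has period $T$.

For fixed $t$, each summand takes at most two adjacent values. Let $y=\sqrt{(g/2)\ln(8T\lceil\beta\rceil)}$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $|F(t)-\beta t|\le y$ at all $T\lceil\beta\rceil$ multiples of $1/\lceil\beta\rceil$ in $[0,T)$. Monotonicity and periodicity then give $|F(t)-\beta t|\le y+1$ for all real $t$. This implies the first bound.

The count $\Pi(t-1,t)$ is a constant plus a sum of independent Bernoulli variables with means $\{\alpha_i\}$. It has mean $\beta$ and variance at most $\beta$. By Bernstein's inequality, it violates the second bound with probability at most $1/(4T)$. A union bound over $T$ slots shows that both bounds hold with probability at least $1/2$. ∎

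## V. Two-step Scheduler

We first lay out transmission points in continuous time. We then serve the urgent points in their own slots and let the tolerant sources use the remaining blocks.

### A. Step 1: Building a timetable

**Lemma 5.** *There is a constant $C_1\ge2$ with the following property. Let $D\ge2$ be an integer, and put*

$$\lambda=\ln2D,\qquad\eta(D)=C_1D^{-2/3}\lambda^{5/3}.$$

*Let $S$ be a set of sources with constraints below $2D$ and residual load $h$. Then there is a superposition of streams, of total rate $\beta\le\rho(S)+\eta(D)$, such that:*

1. *every interval $(s,s+d_n]$ contains a point labelled $n$, for each $n\in S$;*
2. *$|\Pi(s,t)-\beta(t-s)|\le D\eta(D)$ for all real $s<t$;*
3. *each slot contains at most $\rho(S)+3\eta(D)+2\sqrt{h\lambda}+2\lambda$ points, and exactly $\rho(S)$ points if $h=0$.*

*Proof.* Remove as many sets of $u$ sources with constraint $u$ as possible, for every $u$. These sets are $1$-bundles, so together they form a group of integer rate $\rho(S)-h$. Its stream has exactly that many points in each slot, and its counting error in any interval is less than one. (If there are no such sets, omit this stream.) This settles the case $h=0$.

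Divide the remaining sources among the $O(\lambda)$ ranges $[m,2m)$ with $m$ a power of two. Apply Lemma 3 to each range with $B=\lceil D^{2/3}\lambda^{1/3}\rceil$. We obtain $g=O(B\lambda^2)=O(D^{2/3}\lambda^{7/3})$ groups, with total excess $O(\lambda^2/B)=O(D^{-2/3}\lambda^{5/3})$.

Round each rate up to a multiple of $1/D^2$. This adds at most $g/D^2=O(D^{-2/3}\lambda^{5/3})$. The total rate $\beta'$ of these groups is then $h+O(D^{-2/3}\lambda^{5/3})$, which is $O(D)$.

Apply Lemma 4 with $T=D^2$, so that $\ln4T=2\lambda$. The counting error, including that of the integer-rate stream, is $O(\sqrt{g\lambda})=O(D^{1/3}\lambda^{5/3})$. For $C_1$ large enough, this proves property 2 and $\beta'\le h+\eta(D)$. Property 1 holds for every stream.

Finally, each slot contains at most $\rho(S)-h+\beta'+2\sqrt{\beta'\lambda}+4\lambda/3$ points. Property 3 follows from

$$2\sqrt{\beta'\lambda}\le2\sqrt{h\lambda}+2\sqrt{\eta(D)\lambda}\le2\sqrt{h\lambda}+2\eta(D)+\lambda/2 .\qquad∎$$

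The exponent arises from the choice of $B$. Up to logarithms, grouping costs load $1/B$ and leaves a counting error $\sqrt B$. A source with constraint $D$ can absorb that error at cost $\sqrt B/D$. The two costs agree at $B=D^{2/3}$.

### B. Step 2: Assigning resource blocks

We use Tijdeman's theorem [13]: given finitely many nonnegative weights $w_j$ with sum one, there is an infinite sequence of symbols in which $j$ occurs between $w_jk-1$ and $w_jk+1$ times among the first $k$ terms, for all $j$ and $k$. In particular, any $k$ consecutive terms contain $j$ at least $w_jk-2$ times.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D\ge2$ be an integer, and suppose that $h_D=0$ or*

$$\tau_D\ge2\sqrt{h_D\ln2D}+2\ln2D.\tag{1}$$

*Put $\varepsilon(D)=CD^{-2/3}(\ln2D)^{5/3}$. Then*

$$\lceil\rho\rceil\le K^\star\le\lceil\rho+\varepsilon(D)\rceil .$$

*In particular, $K^\star=\lceil\rho\rceil$ whenever $\lceil\rho\rceil-\rho\ge\varepsilon(D)$.*

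Condition (1) holds if $\tau_D\ge\max(h_D,8\ln2D)$, because $2/\sqrt8+2/8<1$. It therefore holds if $\tau_D\ge\rho/2$ and $\rho\ge16\ln2D$, as stated in the abstract.

*Proof.* Put $D_j=2^jD$ and $\eta_j=\eta(D_j)$ for $j\ge0$. Then $D_j\eta_j\ge2$ and $\eta_j\le2^{-2j/3}(1+j)^{5/3}\eta_0$. We can thus choose $C$ so that

$$\varepsilon(D)\ge3\eta_0+4\sum_{j\ge0}\eta_j .\tag{2}$$

Let $K=\lceil\rho+\varepsilon(D)\rceil$.

*Urgent sources.* Apply Lemma 5 to the urgent sources, and let $\beta_U\le\rho-\tau_D+\eta_0$ be the total rate. By property 3 and the hypothesis, each slot contains at most $\rho+3\eta_0\le K$ points. Give each point a block in its own slot. By property 1, all urgent constraints are met.

Call the other blocks *free*, and put $R=K-\beta_U>0$. By property 2, any $\ell$ consecutive slots contain at least $R\ell-D\eta_0$ free blocks.

*Tolerant sources.* Let $S_j$ consist of the sources with constraints in $[D_j,2D_j)$. We consider only the finitely many nonempty $S_j$. Apply Lemma 5 to $S_j$ with parameter $D_j$, obtaining a total rate $\beta_j\le\rho(S_j)+\eta_j$. List the points at positive times in chronological order, breaking ties arbitrarily.

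We claim that, for $n\in S_j$,

$$\text{any run of more than }\beta_jd_n+D_j\eta_j\text{ consecutive entries contains the label }n.\tag{3}$$

Consider a run without $n$, whose first and last points are at times $s$ and $t$. It includes every point strictly between $s$ and $t$, so property 1 gives $t-s\le d_n$. Apply property 2 to $(s-\delta,s+d_n]$ and let $\delta\downarrow0$. The run has at most $\beta_jd_n+D_j\eta_j$ entries, which proves (3).

*Sharing the free blocks.* Put $R_j=\beta_j+3\eta_j+2^{-j}\eta_0$. By (2),

$$\sum_jR_j\le\tau_D+4\sum_j\eta_j+2\eta_0\le\tau_D+\varepsilon(D)-\eta_0\le R .$$

Order the free blocks by slot. Distribute them by Tijdeman's theorem, with weight $R_j/R$ for $S_j$ and the remaining weight on an idle symbol. The successive blocks given to $S_j$ serve the successive entries of its list.

Let $n\in S_j$, so that $d_n\ge D_j$. In any $d_n$ consecutive slots, the number of blocks given to $S_j$ is at least

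$$\frac{R_j}R\,(Rd_n-D\eta_0)-2\ \ge\ R_jd_n-D\eta_0-2\ \ge\ \beta_jd_n+3D_j\eta_j-2\ >\ \beta_jd_n+D_j\eta_j .$$

By (3), one of them serves $n$. Hence $K$ channels suffice. The lower bound on $K^\star$ is Lemma 1. ∎

### C. Arbitrary constraints

**Corollary 1.** *There is an absolute constant $C'$ such that every instance, with residual load $H$, satisfies*

$$K^\star\le\Big\lceil\rho+C'\,\frac{\ln^{5/3}(H+2)}{(H+2)^{2/3}}\Big\rceil .$$

*Proof.* Suppose that $H$ exceeds a large constant $H_0$, and take $D=\lceil H/2\rceil$. Then $h_D\le H/2$ and $\tau_D\ge H-h_D\ge H/2\ge8\ln2D$. Thus (1) holds and Theorem 2 applies.

If $H\le H_0$, use $\rho-H$ channels for the sets of $u$ sources with constraint $u$. Round the remaining constraints down to powers of two. They become consecutively divisible, with load at most $2H$, so they fit on $\lceil2H\rceil$ channels [4]. Hence $K^\star\le\rho+H_0+1$, which is covered by enlarging $C'$. ∎

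## VI. Tightness and Random Constraints

### A. The exponent 2/3 is optimal

**Theorem 3.** *There are absolute constants $c>0$ and $D_0$ with the following property. For all integers $D\ge D_0$ and $K\ge1$, some instance with urgent load at most $1/2$ and*

$$K-\tfrac12\le\rho\le K-c\,(D\ln D)^{-2/3}$$

*cannot be scheduled on $K$ channels. If $K\ge8\ln2D+1$, this instance satisfies $\tau_D\ge\max(h_D,8\ln 2D)$, and hence (1).*

The proof is a counting argument. With very little slack, the unused capacity is a nonnegative sequence of small mean. Its Fourier coefficients reveal which urgent constraints are present. A short sample of that sequence would then describe an arbitrary set of constraints using too few bits.

*Proof.* Throughout, $D$ is sufficiently large, independently of $K$. Put

$$m=\lceil D^{2/3}(\ln D)^{-1/3}\rceil,\qquad\sigma=\frac{10^{-12}}{m\ln m},\qquad W=\lceil10^5m^2\ln m\rceil,\qquad R=\frac Wm,$$

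and let $\zeta_q=e^{2\pi i/q}$.

*The instances.* For each integer $q\in[2m,3m)$, summing a geometric series shows that the average of $|1-\zeta_q^L|^2$ over integers $L\in[D,2D)$ is at least $2-q/D\ge7/4$. Fix $L\in[D,2D)$ for which the average over $q$ is at least $7/4$. Since $|1-\zeta_q^L|^2\le4$, the set

$$Q=\{q\in[2m,3m)\cap\mathbb Z:\ |1-\zeta_q^L|\ge1\}$$

has size $\nu\ge m/4$.

For each $P\subseteq Q$, take one source with constraint $p$ for every $p\in P$. These sources are urgent and have load $\rho_P\le1/2$. Add $o=\lceil L(K-\rho_P-\sigma)\rceil$ sources with constraint $L$. Then

$$\sigma/2\le\sigma-1/L\le K-\rho\le\sigma .$$

We have $m\ln m\le(D\ln D)^{2/3}$ and $\tau_D\ge K-1$. So each of these $2^\nu$ instances has the stated loads. Suppose that all of them can be scheduled on $K$ channels.

*Unused capacity.* Fix $P$ and a cyclic scheduler for it, extended to all integer times. Let $x(t)$ be the number of urgent transmissions in slot $t$, and put

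$$Z(t)=KL-o-\sum_{j=1}^Lx(t+j).$$

Each tolerant source transmits in every $L$ consecutive slots, so $Z(t)\ge0$. Source $p$ transmits at least $\lfloor L/p\rfloor$ times in these slots, so $Z(t)\le L\sigma+m\le2m$.

Let $f_p\ge1/p$ be the transmission frequency of source $p$. Counting blocks gives $\sum_p(f_p-1/p)\le\sigma$, and the mean of $Z$ is at most $L\sigma$.

If a transmission of $p$ comes $g$ slots after the preceding one, call $p-g\ge0$ its *advance*. The mean advance of source $p$ per slot is $pf_p-1$. These means sum to at most $3m\sigma$.

Let $U_p$ be the total advance of the transmissions of $p$ in slots $1,\dots,W+L$, and note that $L\le W$. Apply Markov's inequality twice to a uniformly random cyclic shift of the scheduler. Some shift satisfies

$$\sum_{p\in P}U_p\le18mW\sigma\le10^{-4}m\nu,\qquad\sum_{t=1}^WZ(t)\le\Lambda:=3WL\sigma.\tag{4}$$

Fix this shift.

*Detecting $P$.* For $q\in Q$, write $\zeta=\zeta_q$ and define

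$$\Phi(q)=(1-\zeta)\sum_{t=1}^WZ(t)\zeta^t .$$

Let $\mathcal T_p$ be the set of slots in which $p$ transmits, and put

$$V_p(q)=\sum_{t\in\mathcal T_p\cap[1,W]}\zeta^t\;-\;\zeta^{-L}\sum_{t\in\mathcal T_p\cap[L+1,L+W]}\zeta^t .$$

Since $Z(t)-Z(t-1)=x(t)-x(t+L)$, summation by parts gives

$$\Big|\Phi(q)-\sum_{p\in P}V_p(q)\Big|\le Z(0)+Z(W)\le4m.\tag{5}$$

First let $p\ne q$, and let $t_1<\dots<t_r$ be the slots in either sum defining $V_p(q)$. Then

$$(1-\zeta^p)\sum_{k=1}^r\zeta^{t_k}=\zeta^{t_1}-\zeta^{t_r+p}+\sum_{k=2}^r\big(\zeta^{t_k}-\zeta^{t_{k-1}+p}\big).$$

The right side has modulus at most $2+2\pi U_p/q$. Also $|1-\zeta^p|\ge4|p-q|/q$, because $|p-q|\le q/2$. Therefore

$$|V_p(q)|\le\frac{3m+\pi U_p}{|p-q|}.$$

Put $I(q)=\sum_{p\in P\setminus\{q\}}|V_p(q)|$. By (4),

$$\sum_{q\in Q}I(q)\le2(1+\ln m)\sum_{p\in P}(3m+\pi U_p)\le7m\nu\ln m .$$

So all but at most $\nu/100$ values of $q$ satisfy $I(q)\le700m\ln m$, and hence

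$$I(q)+4m\le R/100.\tag{6}$$

Next let $q\in P$. By (4), we have $U_q\le m/100$ with at most $\nu/100$ exceptions. For such $q$, all numbers $\zeta^t$ with $t\in\mathcal T_q\cap[1,W+L]$ lie within $2\pi U_q/q<1/30$ of one number $z$ of modulus one. Each sum in $V_q(q)$ has between $W/q-1$ and $W/q+2$ terms. Thus $V_q(q)$ is within $W/(15q)+5$ of $z(W/q)(1-\zeta^{-L})$. By the definition of $Q$,

$$|V_q(q)|\ge\frac{14W}{15q}-5\ge\frac R4.\tag{7}$$

Combining (5)–(7), all but at most $\nu/50$ values $q\in Q$ satisfy

$$|\Phi(q)|\ge0.24R\ \text{ if }q\in P,\qquad|\Phi(q)|\le0.01R\ \text{ if }q\notin P.\tag{8}$$

*A short description of $P$.* Let $k=\lceil10^6(L\sigma)^2\rceil$. Draw $\xi_1,\dots,\xi_k$ independently. Each equals $t\in\{1,\dots,W\}$ with probability $Z(t)/\Lambda$ and is blank otherwise, which is possible by (4). Put

$$\widetilde\Phi(q)=(1-\zeta_q)\,\frac\Lambda k\sum_{j:\ \xi_j\text{ not blank}}\zeta_q^{\xi_j}.$$

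This has mean $\Phi(q)$. Since $|1-\zeta_q|\le\pi/m$, its variance is at most

$$\frac{(\pi\Lambda/m)^2}{k}=\frac{9\pi^2R^2(L\sigma)^2}{k}\le10^{-4}R^2 .$$

By Chebyshev's inequality, $|\widetilde\Phi(q)-\Phi(q)|>R/10$ has probability at most $1/100$. For some sample, this event occurs for at most $\nu/100$ values of $q$. By (8), the set $\{q\in Q:|\widetilde\Phi(q)|>R/8\}$ then differs from $P$ in at most $0.03\nu$ elements.

This set is determined by the sample, since $Q,\Lambda,k,R$ do not depend on $P$. There are at most $(W+1)^k$ samples, and at most $2^{\nu/2}$ subsets of $Q$ of size at most $0.03\nu$. Hence $2^\nu\le(W+1)^k2^{\nu/2}$, which gives

$$k\log_2(W+1)\ge m/8 .$$

On the other hand, $L^2\le4D^2\le4m^3\ln D\le8m^3\ln m$. So $k\le10^{-17}m/\ln m+1$, while $\log_2(W+1)\le4\ln m$. For large $m$ this is a contradiction. ∎

The logarithmic term in (1) is also close to necessary.

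**Proposition 1.** *For all large $D$, some instance has $h_D=O(\ln\ln\ln D)$, $\tau_D=\Omega(\ln D/\ln\ln D)$ and $K^\star>\lceil\rho+D^{-1/2}\rceil$.*

*Proof.* Let $p_1<\dots<p_v$ be the first $v$ primes and let $\Gamma$ be their product. Choose $v$ maximal subject to $8\Gamma p_v\le\sqrt D$, so that $v=\Theta(\ln D/\ln\ln D)$. Take one source for each of these primes. Their load is $O(\ln\ln v)$. Put $K=v-1$, and add sources with constraint $D$ until $D^{-1/2}\le K-\rho\le2D^{-1/2}$.

Suppose that a cyclic scheduler uses $K$ channels. As in the preceding proof, the total advance of the prime sources averages at most $2p_vD^{-1/2}\le1/(4\Gamma)$ per slot. Advances are nonnegative integers, so some interval of $2\Gamma$ slots has none. In its second half, each source $p_i$ transmits throughout a residue class modulo $p_i$. By the Chinese remainder theorem, some slot has $v>K$ transmissions, a contradiction. ∎

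### B. Random constraints

The simulations in [1] draw constraints uniformly from an interval. In that model the load bound is usually the exact optimum, once the interval and the population are large.

**Corollary 2.** *Let $d_1,\dots,d_N$ be independent and uniform on $\{2,\dots,M\}$. As $M\to\infty$, uniformly over $N\ge M\ln^3M$,*

$$\Pr\big[K^\star\ne\lceil\rho\rceil\big]=O(M^{-2/3}\ln^{5/3}M).$$

*Proof.* Put $\mu=N/M\ge\ln^3M$ and $D=\lceil M/2\rceil$. We have $\mathbb E\tau_D\ge\mu/2$ and $\mathbb E\rho\le2\mu\ln M$. By Chernoff's bounds, $\tau_D\ge\mu/4$ and $\rho\le4\mu\ln M$ hold with probability $1-O(1/M)$. The right side of (1) is then $O(\sqrt\mu\ln M)=o(\mu)$, so (1) holds. By Theorem 2, it remains to bound the probability that $\lceil\rho\rceil-\rho<\varepsilon(D)$.

Let $d,d'$ be independent and uniform on $\{2,\dots,M\}$. For integers $1\le k\le M/24$, put $\chi(k)=\mathbb Ee^{2\pi ik/d}$. With probability at least $k/(2M)$, we have $d\in[2k,3k]$ and $d'\ge M/2$. In that case $k/d-k/d'\in[1/4,1/2]$. Hence

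$$1-|\chi(k)|^2=\mathbb E\big[1-\cos2\pi(k/d-k/d')\big]\ge\frac k{2M},$$

and so $|\mathbb Ee^{2\pi ik\rho}|=|\chi(k)|^N\le e^{-k\mu/4}$.

The Erdős–Turán inequality [14] states that, for any $J\ge1$, the probability that $\rho \bmod 1$ lies in an arc differs from the length of the arc by

$$O\Big(\frac1J+\sum_{k\le J}\frac{|\mathbb Ee^{2\pi ik\rho}|}{k}\Big).$$

With $J=\lfloor M/24\rfloor$ this error is $O(1/M)$. The required probability is at most $\varepsilon(D)+O(1/M)$. ∎

## VII. Conclusion

Under condition (1), a slack of $D^{-2/3+o(1)}$ makes the load bound exact without any divisibility assumption, and the exponent $2/3$ is best possible. The upper and lower bounds on the slack differ by a factor of order $\ln^{7/3}D$.

We have not optimized the constants, and we claim no numerical improvement for the small constraint ranges simulated in [1]. Theorem 3 concerns the parameter $D$. It does not show that $2/3$ is the best exponent of $H$ in Corollary 1, and that question is left open.
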